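# Limits of networks with a fixed number of hidden units and the rate of exchange between units and weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kůrková proved that a limit of one-hidden-layer networks with a fixed number of units is a combination of parameter derivatives of the unit, provided that the parameters are "balanced" and the unit is not "derivative recursive". The second hypothesis fails for all perceptrons and for Gaussian radial-basis-function units. For bounded inner parameters we show that either hypothesis alone suffices, that neither is needed for quasianalytic units, and that this regularity is optimal. For Gaussian units we describe the closure for every number of units and every dimension, with no restriction on the parameters. We also bound the size of the weights needed to approach each limit. In one variable the bounds determine the number of units required by a given weight budget up to an additive constant.

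**Keywords.** Closures of network classes, size of weights, Gaussian radial-basis-functions, quasianalytic classes.

## 1 Introduction

A network with a fixed number of hidden units can approach functions that it cannot compute, at the price of unbounded parameters [2, 3]. Two questions arise: which functions are reached, and how large the weights have to be.

For a general smooth unit, Kůrková [1, Theorem 4.1] showed that under two hypotheses only combinations of parameter derivatives are reached. Other answers concern particular families:

- Units with one scalar parameter are treated in the theory of γ-polynomials [4, 5].
- In one variable, Gori et al. [6] treated inverse tangent perceptrons and Yarotsky [7] treated sine perceptrons.
- Bioli et al. [8, Proposition 3.7] described one-variable limits of hyperbolic tangent networks on a subinterval.
- Fernández [9] found the Sobolev closure of sums of $m$ translates of a kernel on the whole line, and a sharp law for the weights when two centers collide. He noted that his description can fail on bounded domains, and proposed higher dimensions as a further problem.

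We improve Kůrková's theorem in three ways. First, for bounded inner parameters we remove both hypotheses for every quasianalytic unit, and show that no other Denjoy–Carleman class permits this.

Second, for Gaussian units with free centers and widths we also remove the bound on the inner parameters. The limits are sums $\sum_i P_ie^{q_i}$ with polynomials $P_i$ and quadratic exponents $q_i$. Such a sum needs at least $\sum_i(\lceil \deg P_i/2\rceil+1)$ units, and in one variable exactly that many.

Third, we make the trade-off quantitative. In one variable, a combination of Gaussian derivatives with $\sum_i\deg P_i=s\ge1$ needs $s/(2\alpha)+O(1)$ units to be approximated within $\varepsilon$ using weights $O(\varepsilon^{-\alpha})$. In every dimension, the limits that are not combinations of derivatives need weights exponential in a power of $1/\varepsilon$.

Section 2 fixes the notation. Section 3 treats general units and section 4 treats Gaussian units. Section 5 gives the bounds on weights, and section 6 lists what remains open. The proofs are collected in section 7.

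## 2 Networks with a fixed number of hidden units

Let $A\subset\mathbb R^d$ be compact, let $\|\cdot\|$ be the norm of $C(A)$, and let $\phi\in C^\infty(\mathbb R^{p+d})$. A *network with $m$ units* is a function $\sum_{i=1}^m w_i\phi(y_i,\cdot)$ on $A$, with *output weights* $w_i\in\mathbb R$ and *inner parameters* $y_i\in\mathbb R^p$.

For $f\in C(A)$, let $\nu(f)$ be the least $m$ for which $f$ is a uniform limit of such networks, with $\nu(f)=\infty$ if there is none. Let $e(f,m,B)$ be the distance from $f$ to the networks with $m$ units and $|w_i|\le B$. We write $e_K(f,m,B)$ when the inner parameters are also confined to a cube $K=[-R,R]^p$.

Let $\mathcal D(\phi,A)$ be the span of the functions $D_y^{\mathbf s}\phi(y,\cdot)$, for $y\in\mathbb R^p$ and $\mathbf s\in\mathbb N^p$. Its elements have the form
$$f=\sum_{i=1}^r P_i(D_y)\phi(y_i,\cdot),\tag{2.1}$$
with distinct $y_i$ and nonzero polynomials $P_i$.

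The unit is *derivative recursive* if these spanning functions are linearly dependent on $A$. (The definition in [1] discounts the symmetry of units that are odd or even in $y$. Such units are recursive in both senses, because a derivative vanishes at $y=0$.)

A sequence of networks with $m$ units is *balanced* if $y_{in}\to y_i$ for each $i$, and each $w_{in}$ either converges, or diverges while $w_{in}\|y_{in}-y_i\|_\infty^{k}$ converges for some $k$. Kůrková's theorem says that if $\phi$ is uniformly continuous and not derivative recursive, then uniform limits of balanced sequences lie in $\mathcal D(\phi,A)$.

Neither standard type of unit meets this hypothesis. Perceptrons $\psi(v\cdot x+b)$ with $v=0$ are constants, and so are linearly dependent. The Gaussian unit $B_\gamma(v,b,x)=\exp(-b^2|x-v|^2)$, with $v\in\mathbb R^d$ and $b\in\mathbb R$, satisfies
$$\Delta_vB_\gamma+2b^3\partial_bB_\gamma+2db^2B_\gamma=0.\tag{2.2}$$

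## 3 Limits of networks with bounded inner parameters

We begin by separating the two hypotheses.

**Theorem 3.1** *Let $f$ be the pointwise limit on $A$ of a sequence of networks with $m$ units and inner parameters in $K$.*

*(i) If the sequence is balanced, then $f\in\mathcal D(\phi,A)$.*

*(ii) If $\phi$ is not derivative recursive, then $f$ has the form (2.1) with $\sum_i(\deg P_i+1)\le m$.*

To drop both hypotheses we need more regularity. Let $M=(M_k)$ be a sequence such that $M_0=1$, the sequence $M_k/k!$ is nondecreasing and logarithmically convex, and $M_{k+1}\le C^{k+1}M_k$ for some $C$. We say that $\phi$ is *of class $M$* if for each cube $K$ there is a $C$ with
$$|D_y^{\mathbf s}\phi|\le C^{|\mathbf s|+1}M_{|\mathbf s|}\quad\text{on }K\times A,\text{ for all }\mathbf s.$$
The class is *quasianalytic* if $\sum_k M_k/M_{k+1}=\infty$. Real analytic units correspond to $M_k=k!$. They include $B_\gamma$ and the hyperbolic tangent perceptron.

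**Theorem 3.2** *Let $\phi$ be of a quasianalytic class. For every $m$ and $K$ there are $s\ge1$ and $C$ such that every pointwise limit $f$ of networks with $m$ units and inner parameters in $K$ has the following properties:*

*(i) $f$ has the form (2.1) with $r\le m$ and $\deg P_i\le s$;*

*(ii) $f$ is the uniform limit of a balanced sequence with the same $m$ and $K$;*

*(iii) if $\|f\|\le1$, then $e_K(f,m,B)\le CB^{-1/s}$ for all $B\ge1$.*

Thus balancedness, which is assumed in [1], can always be arranged without adding a unit. Outside the quasianalytic classes the theorem fails completely.

**Proposition 3.3** *If $M$ is not quasianalytic, there is a unit of class $M$ with $p=1$ such that $\mathcal D(\phi,A)$ consists of polynomials, while the networks with one unit and inner parameter in $[-1,1]$ are dense in $C(A)$.*

## 4 Gaussian units with unrestricted parameters

For Gaussian units we assume that $A$ is the closure of a nonempty bounded open set. Let $\mathcal Q$ be the space of exponents
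$$q(x)=a\cdot x-\beta|x|^2,\qquad a\in\mathbb R^d,\ \beta\in\mathbb R.$$
A *Gaussian polynomial* is a function
$$f=\sum_{i=1}^rP_ie^{q_i},\tag{4.1}$$
where the $P_i$ are nonzero polynomials and the $q_i\in\mathcal Q$ are distinct and have $\beta_i\ge0$. The representation is unique, because exponentials of distinct exponents are linearly independent over the polynomials (compare their growth along a generic ray). We call a term *flat* if $\beta_i=0$ and $a_i\ne0$.

For a nonzero polynomial $P$, let $\operatorname{rk}P$ be the least $k$ with the following property: $P$ is a limit of Taylor polynomials at $0$, of degree $2k-2$, of sums $\sum_{j=1}^kc_je^{q_j}$ whose exponents $q_j\in\mathcal Q$ tend to $0$. For each $k$ this is a semialgebraic condition on the coefficients of $P$, and it does not depend on $A$.

**Theorem 4.1** *Let $\phi=B_\gamma$ and $f\in C(A)$. Then $\nu(f)<\infty$ if and only if $f$ is a Gaussian polynomial. In that case*
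$$\nu(f)=\sum_{i=1}^r\operatorname{rk}P_i\ \ge\ \sum_{i=1}^r\Big(\Big\lceil\frac{\deg P_i}2\Big\rceil+1\Big).$$
*Equality holds for every $f$ when $d=1$. It holds in every dimension when each $P_i$ is a polynomial in $|x|^2$.*

The factor $2$ by which this differs from Theorem 3.1(ii) reflects the recursion (2.2).

## 5 The size of weights

Throughout this section $s=\sum_i\deg P_i$. The bounds hold for all sufficiently large $B$. The positive constants $c,C$ do not depend on $B$, and $\delta>0$ depends on neither $B$ nor $m$.

**Theorem 5.1** *Suppose that $\phi$ is not derivative recursive. Let $f$ have the form (2.1), with $s\ge1$ and all $y_i$ interior to $K$. Then for every $m$,*
$$e_K(f,m,B)\ge cB^{-m/s}.$$
*For all large $m$ we have $e_K(f,m,B)\le CB^{-\delta m}$. If $p=1$ and $m>s+r$, then $e_K(f,m,B)\le CB^{-(m-s-r)/s}$.*

For Gaussian units the lower bounds need no restriction on centers or widths.

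**Theorem 5.2** *Let $\phi=B_\gamma$, and let $f$ be a Gaussian polynomial with $k$ flat terms.*

*(i) Suppose that $k=0$ and $s\ge1$. Then $e(f,m,B)\ge cB^{-2m/s}$ for every $m$, and $e(f,m,B)\le CB^{-\delta m}$ for all large $m$. If $d=1$ and $m>s+r$, then*
$$cB^{-2m/s}\le e(f,m,B)\le CB^{-2(m-s-r)/s}.$$

*(ii) Suppose that $k\ge1$. Then $e(f,m,B)\ge c(\log B)^{-\lfloor m/k\rfloor}$ for every $m$, and $e(f,m,B)\le C(\log B)^{-\delta m}$ for all large $m$.*

*(iii) Both lower bounds are attained in every dimension. For $m\ge2$,*
$$e\big(|x|^2e^{-|x|^2},m,B\big)\asymp B^{-m}.$$
*For $m\ge k$, distinct nonzero $a_i$ and nonzero $c_i$,*
$$e\Big(\sum_{i=1}^kc_ie^{a_i\cdot x},m,B\Big)\asymp(\log B)^{-\lfloor m/k\rfloor}.$$

In case (i) with $d=1$, the least number of units that achieves accuracy $\varepsilon$ with weights $O(\varepsilon^{-\alpha})$ therefore lies between $s/(2\alpha)$ and $s/(2\alpha)+s+r+1$, for every $\alpha>0$.

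The theorem also shows exactly when Kůrková's conclusion holds for Gaussian units.

**Corollary 5.3** *For $\phi=B_\gamma$ and $f\in C(A)$, the following are equivalent:*

*(a) $f\in\mathcal D(B_\gamma,A)$;*

*(b) $e(f,m,B)=O(B^{-\alpha})$ for some $m$ and some $\alpha>0$;*

*(c) $e(f,m,B)=o((\log B)^{-m})$ for some $m$.*

## 6 Discussion

With bounded inner parameters, quasianalyticity alone confines the limits to derivatives. For Gaussian units, unbounded inner parameters add only the flat terms, and no fixed number of units reaches those terms with polynomial weights.

Three questions remain open here. We have no closed formula for $\operatorname{rk}P$ when $d\ge2$. For a general target with $d\ge2$, or with $p\ge2$ in Theorem 5.1, we show that the exponent of the error grows linearly in $m$, but we do not determine its slope. In one variable, the additive term $s+r$ in Theorem 5.2(i) is not always necessary, as part (iii) shows, and we do not know its optimal value.

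## 7 Proofs

We pass to subsequences without changing notation. We repeatedly use the following consequence of Lagrange interpolation.

**(FD)** Let $E(t)$ be smooth with values in a Banach space, and let $0\le j<k$. As $h\to0$, the derivative $E^{(j)}(0)$ is within $O(h^{k-j})$ of a combination of $E(h),\dots,E(kh)$ with coefficients $O(h^{-j})$.

A functional $Tg=\sum_iP_i(D)g(y_i)$ with $y_i\in K$ has *length at most $L$* if $\sum_i(\deg P_i+1)\le L$.

**Lemma 7.1** *Suppose that $\phi$ is not derivative recursive. Let $T_n$ have length at most $L$, and let $T_n\phi(\cdot,x)$ be bounded for each $x\in A$. Then there are a subsequence and a functional $T$ of length at most $L$ such that $T_ng_n\to Tg$ whenever $g_n\to g$ in $C^L(K)$.*

**Proof.** We use Kergin interpolation [10, 11]. For nodes $z_0,\dots,z_{L-1}\in K$ put
$$\mathcal Kg(y)=\sum_{k=0}^{L-1}\int_{\Delta_k}D^kg\Big(\sum_{j=0}^k\lambda_jz_j\Big)(y-z_0,\dots,y-z_{k-1})\,d\lambda,$$
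where $\Delta_k$ is the standard simplex. This is a projection onto the polynomials of degree less than $L$. At a node repeated $j$ times, it preserves the derivatives of order less than $j$. The formula shows that it is jointly continuous in the nodes and in $g$.

Repeating each point of $T_n$ according to its order, choose $L$ nodes so that $T_n=T_n\mathcal K_n$. We may assume that the nodes converge and that $T_n\ne0$. Let $R_n$ be the norm of $T_n$ on the polynomials of degree less than $L$. Along a subsequence, $T_n/R_n$ converges on this space to a nonzero functional $\ell$. Hence $T_ng_n/R_n\to Sg$ whenever $g_n\to g$, where $S=\ell\mathcal K\ne0$.

For each limit point $y$, let $\mathcal K_n^y$ interpolate at the $L_y$ nodes that tend to $y$. Let $\chi_y$ be smooth, equal to $1$ near $y$, and equal to $0$ near the other limit points. For large $n$,
$$T_ng=\sum_yT_n(\chi_y\mathcal K_n^yg).$$
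The polynomial $\mathcal K_n^yg$ tends to the Taylor polynomial of $g$ at $y$ of degree $L_y-1$. So $S$ has length at most $\sum_y L_y=L$.

If $R_n\to\infty$, then $S\phi(\cdot,x)=0$ for all $x\in A$, and $\phi$ would be derivative recursive. So $R_n$ converges along a subsequence, and we take $T=(\lim R_n)S$. □

**Proof of Theorem 3.1.** (i) For some $k$ we have $w_{in}\|y_{in}-y_i\|_\infty^{k+1}\to0$ for all $i$. By Taylor's formula, the networks are within $o(1)$ of the span of the functions $D_y^{\mathbf s}\phi(y_i,\cdot)$ with $|\mathbf s|\le k$. This span is finite-dimensional, so it is closed under pointwise limits.

(ii) Apply Lemma 7.1 to $T_ng=\sum_iw_{in}g(y_{in})$. □

We next use resolution of singularities. It is due to Hironaka in the analytic case and to Bierstone and Milman [12] for quasianalytic classes. We need the following form.

*Let $H\not\equiv0$ be a function on $\mathbb R^k$ of a quasianalytic class, let $\Theta\subset\mathbb R^k$ be compact, and let $I=[-1,1]^k$. There are finitely many smooth maps $\pi$ from neighborhoods of $I$ to $\mathbb R^k$ such that the sets $\pi(I)$ cover $\Theta$ and each $H\circ\pi$ is a monomial times a smooth function without zeros.*

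The idea of resolving a squared norm and then dividing by the monomial is Watanabe's [13].

**Lemma 7.2** *Let $X$ be a real Banach space carrying a continuous inner product. Let $F:\mathbb R^k\to X$ be smooth, and suppose that $H=\langle F,F\rangle\not\equiv0$ is of a quasianalytic class. Then for each of the maps $\pi$ above,*
$$F(\pi(u))=u^\kappa G(u),$$
*where $\kappa\in\mathbb N^k$ and $G:I\to X$ is smooth and nowhere zero. Moreover, $G(u)$ is a combination of the derivatives of $F$ at $\pi(u)$ of order at most $|\kappa|$.*

**Proof.** Since $H\ge0$, we have $H\circ\pi=u^{2\kappa}U$ with $U>0$. The Taylor coefficients of $F\circ\pi$ in $u_1$ at $u_1=0$ vanish below order $\kappa_1$, because the first nonzero one has positive inner product with itself. Thus $F\circ\pi$ is $u_1^{\kappa_1}$ times a smooth map. Repeating this in the other variables gives $G$, and $\langle G,G\rangle=U>0$.

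Fix $u$. Let $\kappa'$ agree with $\kappa$ on the coordinates where $u$ vanishes, and be zero elsewhere. Then
$$D^{\kappa'}(F\circ\pi)(u)=\kappa'!\,u^{\kappa-\kappa'}G(u),$$
and the scalar factor is nonzero. The chain rule gives the last assertion. □

**Proof of Theorem 3.2.** Give $X=C(A)$ the inner product of $L^2(\mu)$, where $\mu$ is a finite measure with support $A$. Put
$$F(\theta)=\sum_{i=1}^m\sin\theta_{i0}\;\phi(R\sin\theta_{i1},\dots,R\sin\theta_{ip},\cdot).$$
Each $F(\theta)$ is a network with inner parameters in $K$ and output weights bounded by $1$. Conversely, every network with $m$ units and inner parameters in $K$ is a multiple of some $F(\theta)$, with $\theta$ in a fixed cube $\Theta$.

The function $\int\phi(y,x)\phi(y',x)\,d\mu(x)$ is of class $M$ in $(y,y')$. The class is closed under products and analytic substitutions, so $\langle F,F\rangle$ is of class $M$. We may assume that $F\not\equiv0$ and apply Lemma 7.2. Let $s\ge1$ bound all the numbers $|\kappa|$.

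Along a subsequence, the networks tending to $f$ equal $c_nG(u_n)$ for a single $G$, and $u_n\to u$. Since $G(u)\ne0$, the numbers $c_n$ are bounded. Hence $f=cG(u)$, and $|c|\le C\|f\|$ because the finitely many maps $G$ are bounded away from zero. The last assertion of Lemma 7.2 gives (i).

For $0<t\le1/2$, choose $u(t)\in I$ with $|u_j(t)|\ge t$ and $|u_j(t)-u_j|\le t$ for all $j$. The network
$$cG(u(t))=c\,u(t)^{-\kappa}F(\pi(u(t)))$$
has output weights at most $|c|t^{-s}$, and its distance from $f$ is at most $C|c|t$. This gives (iii) for large $B$, and enlarging $C$ covers the remaining $B\ge1$. Its inner parameters are within $O(t)$ of their limits. So a subsequence is balanced, with exponent $s+1$, which gives (ii). □

**Proof of Proposition 3.3.** As in Maiorov and Pinkus [14], we store a dense sequence in the unit. By [15, Theorem 1.3.5], for every summable sequence $a_0\ge a_1\ge\dots>0$ there is a smooth $u\not\equiv0$, supported in $[0,\sum a_j]$, with $|u^{(k)}|\le2^k/(a_0\cdots a_k)$.

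Take $a_0=\eta$ and $a_j=\min(\eta,M_{j-1}/M_j)$. Then $\sum a_j\to0$ as $\eta\to0$, and $|u^{(k)}|\le C_\eta2^kM_k$. After translation we obtain such functions $u_n$ supported in $(1/(n+1),1/n)$.

Enumerate the polynomials with rational coefficients as $P_n$, and put $\phi(y,x)=\sum_nc_nu_n(y)P_n(x)$. If the $c_n>0$ decrease fast enough, then $\phi$ is smooth and of class $M$. Each of its $y$-derivatives at a fixed $y$ is a multiple of some $P_n$. Each $P_n$ is a network with one unit. □

We turn to Gaussian units. A sum $\sum_iP_ie^{q_i}$ has *index at most $N$* if there are integers $s_i\ge0$ with
$$\deg P_i\le s_i,\qquad \sum_i(s_i+2)-2\le N.$$
Here the $q_i\in\mathcal Q$ need not be distinct, and the $\beta_i$ may have either sign. For constant $P_i$, the next lemma and its proof by heat flow are due to Kalai, Moitra and Valiant [16].

**Lemma 7.3** *For $d=1$, a sum of index at most $N$ has at most $N$ sign changes on $\mathbb R$.*

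**Proof.** Let $\Gamma_t$ be the centered normal density of variance $t$. We use two facts. Convolution with $\Gamma_t$ does not increase the number of sign changes of a finite signed measure [17]. A bound on the number of sign changes passes to pointwise limits.

After multiplication by $e^{-Cx^2}$ with $C$ large, the sum becomes
$$g=\sum_{i=1}^r\tilde P_i(D)\Gamma_{t_i}(\cdot-v_i),\qquad \deg\tilde P_i\le s_i.$$
By perturbation we may assume that $t_1>\dots>t_r>0$. We use induction on $r$, the case $r=1$ being clear. Put
$$\tilde g=\sum_{i<r}\tilde P_i(D)\Gamma_{t_i-t_r}(\cdot-v_i).$$

Let $\mu_\eta$ equal $\tilde g\,dx$ outside $[v_r,v_r+s_r\eta]$. On that interval, let it consist of $s_r+1$ equally spaced atoms that form a finite difference approximation of $\tilde P_r(D)\delta_{v_r}$. Inserting a block of $s_r+1$ signs into a sequence adds at most $s_r+2$ sign changes. So $\mu_\eta$ has at most $N$ sign changes by the induction hypothesis. Finally, $\Gamma_{t_r}*\mu_\eta\to g$ pointwise as $\eta\to0$. □

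For $d=1$, the *size* of the exponent $ax-\beta x^2$ is $\max(|a|,|\beta|^{1/2})$. We write $|g|_\rho$ for the maximum of $|g|$ on the complex disc $|z|\le\rho$.

**Lemma 7.4** *Let $g_n=\sum_iP_{in}e^{q_{in}}$ be nonzero sums of index at most $N$, with $q_{in}\to q_i$.*

*(i) Along a subsequence, $g_n=c_nv_n$ with $c_n>0$, where $v_n$ converges locally uniformly on $\mathbb C^d$ to a nonzero function $v=\sum_iP_ie^{q_i}$ with polynomials $P_i$.*

*(ii) Let $d=1$ and $\rho\ge1$. Every sum $g$ of index at most $N$ whose exponents have size at most $1/\rho$ satisfies $|g|_\rho\le C_N\rho^N|g|_1$.*

*(iii) If all $q_i=0$ in (i), then $v$ is a polynomial of degree at most $N$.*

**Proof.** (i) Let $X$ be the space of entire functions that are real on $\mathbb R^d$ and have finite norm $\sup_z|g(z)|e^{-\Lambda|z|^2}$. Give it the inner product of $L^2([0,1]^d)$.

As in the proof of Theorem 3.2, let $F(\theta)=\sum_iP_ie^{q_i}$, where each coefficient of each $P_i$ and $q_i$ is $R$ times the sine of its own coordinate of $\theta$. For $R$ large, each $g_n$ is a multiple of some $F(\theta_n)$ with the same exponents, with $\theta_n$ in a fixed cube. For $\Lambda$ large, $F$ is smooth with values in $X$, and $\langle F,F\rangle$ is analytic.

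Lemma 7.2 gives, along a subsequence, $g_n=\pm c_nG(u_n)$ with $\pi(u_n)=\theta_n$ and $u_n\to u$. The limit $v=\pm G(u)$ is a combination of derivatives of $F$ at $\pi(u)$, so it has the stated form. The convergence takes place in $X$.

(ii) We first show that, for $d=1$, the limit $v$ in (i) vanishes at $0$ to an order $j\le N$. For small $\tau>0$ put
$$R_\tau g(x)=\int g(x+i\tau y)\,\Gamma_1(y)\,dy.$$
Evaluating this Gaussian integral shows that $R_\tau(Pe^q)=\tilde Pe^{\tilde q}$, where $\tilde q\in\mathcal Q$ and $\tilde P$ is real with $\deg\tilde P\le\deg P$. If $\Lambda\tau^2<1/2$, convergence in $X$ gives $R_\tau v_n\to R_\tau v$ pointwise. By Lemma 7.3, $R_\tau v$ has at most $N$ sign changes.

On the other hand, dominated convergence gives, as $\tau\to0$,
$$\tau^{-j}(R_\tau v)(\tau x)\to c\int(x+iy)^j\,\Gamma_1(y)\,dy=c\,\mathrm{He}_j(x),\qquad c\ne0.$$
The Hermite polynomial $\mathrm{He}_j$ has $j$ sign changes. Hence $j\le N$.

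It follows that
$$|g|_1\le C\max_{j\le N}|g^{(j)}(0)|$$
for all sums of index at most $N$ with exponents of size at most $1$. Otherwise (i) would produce a limit vanishing to order greater than $N$. Apply this inequality to $g(\rho z)$ and use Cauchy's estimates.

(iii) Restrict to a real line through $0$. For each fixed $\rho\ge1$, part (ii) applies to $v_n$ once $n$ is large. So $|v|_\rho\le C_N\rho^N|v|_1$ for all $\rho\ge1$ on every such line. □

The next lemma shows that terms whose exponents have different limits, finite or not, cannot cancel one another.

**Lemma 7.5** *Let $g_n=\sum_{i=1}^kP_{in}e^{q_{in}}$, with $\deg P_{in}\le s_i$, be bounded at each point of a set $A$ of positive measure. Then along a subsequence the following hold.*

*(i) Each $q_{in}$ converges or tends to infinity in norm.*

*(ii) For each finite limit $q$, the sum $g_n^q$ of the terms with $q_{in}\to q$ converges locally uniformly on $\mathbb C^d$ to $P_qe^q$. The polynomial $P_q$ has degree at most $\sum_{q_{in}\to q}(s_i+2)-2$.*

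*(iii) The sum of the remaining terms tends to $0$ almost everywhere on $A$.*

**Proof.** Arrange that every $q_{in}$ and every difference $q_{in}-q_{jn}$ converges or tends to infinity. Put $i$ and $j$ in the same class when the difference converges. Call the class of convergent exponents $J_0$, if there is one. We may assume that the sum over each class is either always the zero function or never the zero function. For now we ignore the classes of the first kind.

Divide the sum over each class $J\ne J_0$ by one of its exponentials, and apply Lemma 7.4(i). Apply the same lemma directly to $J_0$. The class sums become $e^{\ell_{Jn}}v_{Jn}$, where $\ell_{Jn}$ is a real polynomial of degree at most $2$ and $v_{Jn}\to v_J\not\equiv0$. For $J_0$ the polynomial is a constant.

The polynomials $\ell_{Jn}$ with $J\ne J_0$ tend to infinity in norm, and so do all the differences $\ell_{Jn}-\ell_{J'n}$ with $J\ne J'$. Along a subsequence, their normalizations converge to nonzero polynomials. Hence, for $x$ outside a null set, all of them tend to $\pm\infty$ at $x$, and every $v_J(x)$ is nonzero.

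At such a point $x\in A$, the ratio of any two class sums tends to $0$ or to infinity in absolute value. So one class sum dominates the others. Since $g_n(x)$ is bounded, every class sum is bounded at $x$. For $J\ne J_0$ this forces $\ell_{Jn}(x)\to-\infty$, which proves (iii). For $J_0$ it shows that $\sum_qg_n^q$ is locally uniformly bounded. The last statement is trivially true if that sum is zero.

By Lemma 7.4(i) and (iii), each nonzero $g_n^q$ equals $c_{qn}v_{qn}$, where $v_{qn}\to\tilde P_qe^q$ and $\tilde P_q\ne0$ obeys the degree bound in (ii). If $\max_qc_{qn}\to\infty$, division by this maximum would give a nontrivial linear relation among the functions $\tilde P_qe^q$. That is impossible. So the $c_{qn}$ converge along a subsequence, which proves (ii). □

For $\beta>0$, Gaussian units and exponentials are related by
$$c\,e^{a\cdot x-\beta|x|^2}=w\,e^{-\beta|x-a/(2\beta)|^2},\qquad w=c\,e^{|a|^2/(4\beta)}.\tag{7.1}$$
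A unit with $b=0$ has exponent $0$ and $c=w$. In all cases $|c|\le|w|$.

**Proof of Theorem 4.1.** Suppose that networks with $m$ units converge to $f$. By Lemma 7.5, $f=\sum_qP_qe^q$ almost everywhere on $A$, and hence everywhere on $A$ by continuity. The limit exponents have $\beta\ge0$, so $f$ is a Gaussian polynomial.

Suppose that $m_i$ units have exponents tending to $q_i$. Their sum, divided by $e^{q_i}$, converges to $P_i$ locally uniformly on $\mathbb C^d$, and $\deg P_i\le2m_i-2$. Thus $\operatorname{rk}P_i\le m_i$, and so $\sum_i\operatorname{rk}P_i\le m$. The inequality $\operatorname{rk}P\ge\lceil\deg P/2\rceil+1$ follows from the definition.

Conversely, let $\operatorname{rk}P=k$, and let $g_n$ be sums as in the definition. By Lemma 7.4, $g_n=c_nv_n$, where $v_n$ tends to a nonzero polynomial of degree at most $2k-2$. The Taylor polynomials of $g_n$ converge, so $c_n$ is bounded and a subsequence of $g_n$ tends to $P$. Let $q$ have $\beta\ge0$. If $\eta_n\downarrow0$ slowly enough, then $g_ne^{q-\eta_n|x|^2}$ is a network with $k$ units, by (7.1), and it tends to $Pe^q$. Hence $\nu(f)\le\sum_i\operatorname{rk}P_i$.

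To see that every rank is finite, consider for a linear form $\ell$ the curve
$$E_\ell(t)=\exp\big(t\ell(x)-t^2|x|^2\big).\tag{7.2}$$
The derivative $E_{\lambda\ell}^{(j)}(0)$ is a polynomial in $\lambda$ with leading coefficient $\ell^j$, and the powers $\ell^j$ span the forms of degree $j$. So $P$ is a finite combination of derivatives $E_\ell^{(j)}(0)$ with $j\le\deg P$. Now apply (FD) in the space of bounded holomorphic functions on a complex ball.

If $P$ is a polynomial of degree $k-1$ in $|x|^2$, then (FD) applied to $e^{t|x|^2}$ gives $\operatorname{rk}P\le k$.

Finally let $d=1$, and put
$$E(t)=\Big(\sum_{l=0}^{k-1}w_lt^l\Big)\exp\Big(tx^2+x\sum_{j=1}^{k-1}a_jt^j\Big).$$
By (FD), the coefficient $P(x)$ of $t^{k-1}$ in $E(t)$ is a limit of sums of $k$ exponentials with exponents tending to $0$.

Give $w_l$ the grade $2l$ and $a_j$ the grade $2j-1$. There is exactly one variable of each grade $0,\dots,2k-2$. The coefficient of $x^{2k-2-g}$ in $P$ is homogeneous of grade $g$. The variable of grade $g$ occurs in it linearly, with coefficient $1/(k-1-l)!$ if it is $w_l$, and $w_0/(k-1-j)!$ if it is $a_j$. All other terms involve only variables of lower grade.

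We can therefore solve successively for any $P$ of degree exactly $2k-2$, since then $w_0\ne0$. Polynomials of lower degree are limits of these. Hence $\deg P\le2k-2$ implies $\operatorname{rk}P\le k$. □

**Proof of Theorem 5.1.** Write $s_i=\deg P_i$ and $Tg=\sum_iP_i(D)g(y_i)$.

*Lower bound.* Suppose that it fails. Then there are $B_n\to\infty$ and networks with errors at most $\varepsilon_n$, where $0<\varepsilon_n=o(B_n^{-m/s})$. Write these networks as functionals $\mu_ng=\sum_jw_{jn}g(z_{jn})$, with $|w_{jn}|\le B_n$ and convergent nodes $z_{jn}\in K$.

Let $m_i$ of the nodes tend to $y_i$. Choose $i$ with $s_i\ge1$ and $m_i/s_i\le m/s$. Choose $\xi$ at which the leading form of $P_i$ does not vanish, and put $u(y)=\xi\cdot(y-y_i)$. Let $\chi$ be smooth, equal to $1$ near $y_i$, and equal to $0$ near the other points of $T$ and the other limits of nodes.

With $h=\eta B_n^{-1/s_i}$, define
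$$g_n=\chi\,u^{s_i}\prod_j h\Big(1-\frac{u}{u(z_{jn})}\Big).$$
The product runs over the nodes that tend to $y_i$ and satisfy $|u(z_{jn})|>h$. Let $k\le m_i$ be their number.

The $g_n$ are bounded in a finite-dimensional space. Lemma 7.1, applied to $(T-\mu_n)/\varepsilon_n$, gives $|(T-\mu_n)g_n|=O(\varepsilon_n)$ along a subsequence. On the other hand,
$$|Tg_n|=c_0h^k,\qquad|\mu_ng_n|\le mB_nh^{s_i}(2h)^k,$$
with a fixed $c_0>0$. For small $\eta$ this yields $\varepsilon_n\ge ch^{m_i}\ge c'B_n^{-m/s}$, a contradiction.

*Upper bounds.* Each $P_i(D)$ is a combination of powers of directional derivatives, of order at most $s$. Suppose that $J$ such terms occur in all. Apply (FD) to each with $\lfloor m/J\rfloor$ nodes and $h=CB^{-1/s}$. The error is $O(B^{-(\lfloor m/J\rfloor-s)/s})$, which is $O(B^{-\delta m})$ for large $m$.

If $p=1$, one set of nodes serves all of $P_i(D)$. Use one unit if $s_i=0$. Otherwise use $h=CB^{-1/s_i}$ and
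$$k_i=s_i+\lceil s_i(m-s-r)/s\rceil\tag{7.3}$$
units. The total is at most $m$, and the error is $O(B^{-(m-s-r)/s})$. □

Lemma 7.1 is not available for Gaussian units, because they are derivative recursive. The following inequality replaces it. Its proof removes the terms one scale at a time.

**Lemma 7.6** *For all $k$ and $s$ there is a $C$ with the following property. Let $d=1$ and*
$$u=P-\sum_{j=1}^kc_je^{q_j},$$
*where $P=Lx^s+\cdots$ has degree $s$ and $q_j$ has size $h_j\le1$. Then for every $R\ge1$,*
$$|L|R^s\le C\Big(R^{2k+s}|u|_1+\sum_{h_j\le1/R}|c_j|\Big).$$

**Proof.** The sum $u$ has index at most $N=2k+s$. We use induction on $k$. The case $k=0$ is Cauchy's estimate. Order the terms so that $h_1\ge\dots\ge h_k$, and put $h_{k+1}=0$.

If $h_1\le1/R$, then Lemma 7.4(ii) gives
$$|L|R^s\le|P|_R\le|u|_R+e^2\sum_j|c_j|\le CR^N|u|_1+e^2\sum_j|c_j|.$$

Otherwise put $\rho=1/h_1\in[1,R)$. Let $l$ be the first index with $h_{l+1}\le h_l/2$, so that $h_l\ge2^{-k}h_1$. Let $\tilde u$ be obtained from $u$ by deleting the terms $1,\dots,l$. We claim that
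$$|\tilde u|_\rho\le C|u|_\rho,\tag{7.4}$$
with $C$ depending only on $k$ and $s$.

Rescaling reduces the claim to $\rho=h_1=1$. If it failed, there would be a sequence of such sums, with $l$ fixed and with convergent exponents, for which $|u|_1\le1$ and $|\tilde u|_1\to\infty$. Put $h=\lim h_l\ge2^{-k}$. The deleted exponents have limits of size at least $h$. The others, including the exponent $0$ of $P$, have limits of size at most $h/2$. So $\tilde u$ is a sum of entire groups $g_n^q$ of Lemma 7.5, applied on $A=[-1,1]$. It is then bounded along a subsequence, a contradiction.

By (7.4) and Lemma 7.4(ii), $|\tilde u|_\rho\le C\rho^N|u|_1$. Apply the induction hypothesis to $\tilde u(\rho x)$ with radius $R/\rho$. This gives
$$|L|\rho^s(R/\rho)^s\le C\Big((R/\rho)^N|\tilde u|_\rho+\sum_{h_j\le1/R}|c_j|\Big),$$
and the lemma follows. □

**Proof of Theorem 5.2.** Write $s_i=\deg P_i$.

*Lower bounds.* Let $B_n\to\infty$. Let $f_n$ be networks with $m$ units and output weights at most $B_n$, and let $\|f-f_n\|\le\varepsilon_n$ with $\varepsilon_n>0$. It suffices to prove the stated bound for $\varepsilon_n$ along a subsequence of every such sequence.

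Apply Lemma 7.5 to $(f-f_n)/\varepsilon_n$. Let $m_i$ units have exponents tending to $q_i$, so that $\sum_im_i\le m$. Write these units as $c_{jn}e^{q_{jn}}$. Then
$$P_i-\sum_jc_{jn}e^{q_{jn}-q_i}=O(\varepsilon_n)$$
locally uniformly on $\mathbb C^d$. Restrict to a real line through $0$, parametrized by arc length, on which $P_i$ has degree $s_i$. For large $n$ and all $R\ge1$, Lemma 7.6 gives
$$R^{s_i}\le C\Big(R^{2m_i+s_i}\varepsilon_n+\sum_{h_{jn}\le1/R}|c_{jn}|\Big).\tag{7.5}$$

For (i), choose $i$ with $s_i\ge1$ and $m_i/s_i\le m/s$. The last sum in (7.5) is at most $mB_n$. Taking $R^{s_i}=2CmB_n$ gives
$$\varepsilon_n\ge cR^{-2m_i}\ge c'B_n^{-2m/s}.$$

For (ii), choose a flat term $q_i=a\cdot x$ with $m_i\le\lfloor m/k\rfloor$. Its units have linear coefficients $a_{jn}\to a\ne0$, so $\beta_{jn}>0$ for large $n$. The condition $h_{jn}\le1/R$ forces $\beta_{jn}\le R^{-2}$. By (7.1),
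$$|c_{jn}|\le B_n\exp(-|a|^2R^2/8)$$
for these units and large $n$. Take $R^2=16|a|^{-2}\log B_n$. The last sum in (7.5) tends to $0$, and so
$$\varepsilon_n\ge cR^{-2m_i}\ge c'(\log B_n)^{-\lfloor m/k\rfloor}.$$

*Upper bounds in every dimension.* By (7.2), $f$ is a combination of some number $J$ of terms $e^{q_i}E_\ell^{(j)}(0)$ with $j\le s$. Apply (FD) to each with $\lfloor m/J\rfloor$ nodes. The coefficients are $O(h^{-s})$ and the error is $O(h^{\lfloor m/J\rfloor-s})$.

Write $\ell(x)=\xi\cdot x$. At a node $t$, formula (7.1) multiplies the coefficient by
$$\exp\frac{|a_i+t\xi|^2}{4(\beta_i+t^2)}.$$
This factor is bounded unless the term is flat, in which case it is at most $\exp(C/h^2)$. Take $h=C'B^{-1/s}$ in case (i) and $h=C'(\log B)^{-1/2}$ in case (ii).

*Upper bound for $d=1$.* We use Gauss–Hermite quadrature, a standard way of matching moments of Gaussian mixtures (see [18]). Let $t_j$ and $\lambda_j$ be the nodes and weights of the $k_i$-point rule for $\Gamma_1$. It is exact up to degree $2k_i-1$. We have $e^{tz-z^2/2}=\sum_l\mathrm{He}_l(t)z^l/l!$, so the orthogonality of the Hermite polynomials gives, for $l<k_i$,
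$$\sum_j\lambda_j\mathrm{He}_l(t_j)\,e^{t_jz-z^2/2}=z^l+O(z^{2k_i-l}).$$

Put $z=hx$ and divide by $h^l$. It follows that $P_ie^{q_i}$ is within $O(h^{2k_i-2s_i})$ of a combination of the $k_i$ functions $\exp(q_i+ht_jx-h^2x^2/2)$, with coefficients $O(h^{-s_i})$. The factor in (7.1) is bounded because the term is not flat.

A term with $s_i=0$ is a single unit. For the others take $k_i$ from (7.3) and $h=CB^{-1/s_i}$. At most $m$ units are used, and the error is $O(B^{-2(m-s-r)/s})$.

*Part (iii).* The lower bounds are cases of (i) and (ii).

For the first function put $E(t)=e^{-(1-t)|x|^2}$, so that the target is $E'(0)$. Choose distinct nonzero $t_1,\dots,t_m$ with $\sum_j1/t_j=0$, and interpolate $E$ at the points $ht_j$. The remainder is $\omega(t)=\prod_j(t-ht_j)$ times a divided difference that is bounded together with its derivative. We have $\omega'(0)=0$ and $\omega(0)=O(h^m)$. Differentiating the interpolant at $0$ therefore gives error $O(h^m)$ with weights $O(1/h)$.

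For the second function, apply (FD) with $j=0$ and $\lfloor m/k\rfloor$ nodes to each curve $e^{a_i\cdot x-t|x|^2}$. The error is $O(h^{\lfloor m/k\rfloor})$, and by (7.1) the weights are $O(e^{C/h})$. Take $h=C'/\log B$. □

**Proof of Corollary 5.3.** We first check that $\mathcal D(B_\gamma,A)$ consists of the Gaussian polynomials without flat terms. At $b\ne0$ the parameter derivatives are polynomial multiples of the unit, and the $v$-derivatives span all such multiples.

At $b=0$ the derivatives are polynomials. They include $P(D)|x|^{2j}$ for every form $P$ of degree $j$. Now $|x|^{2j}$ is a positive multiple of the average of $(\omega\cdot x)^{2j}$ over the unit sphere, so $P(D)^2|x|^{2j}>0$ for $P\ne0$. Hence $P\mapsto P(D)|x|^{2j}$ is a bijection on the forms of degree $j$, and all polynomials occur.

Theorem 5.2(i) now gives (a)⇒(b), since $f$ is itself a network when $s=0$. The implication (b)⇒(c) is immediate. If (c) holds, then $f$ is a Gaussian polynomial by Theorem 4.1, and it has no flat term by Theorem 5.2(ii). □
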